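# Minimax Estimation of Shared Atoms in Softmax Mixture Ensembles without Purity or Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ softmax mixtures on $p$ categories that share $K$ atoms in $\mathbb R^L$, with $N\ge2$ observations from each mixture. When the mixing weights have a nondegenerate second-moment matrix, we show that the minimax rate for estimating the atoms is
$$\sqrt{\frac{L}{nN}}+\Big(\frac{L}{nN^2}\Big)^{1/4}+(nN)^{-\frac1{2K}}+(nN^2)^{-\frac1{4K-2}},$$
with no logarithmic factors. No mixture needs to be near-pure, and the atoms may be arbitrarily close. Once $p$ exceeds a polynomial in $L$, there is no approximation error in $p$, however large $n$ and $N$ are. The estimator uses only an upper bound on $K$ and does not know or estimate the feature distribution. It attains the rate $\sqrt{L/(nN)}$ for separated atoms and, in fixed dimension, the optimal dependence on the separation. As $N$ grows, the rate is polynomially faster than that of a single mixture with $nN$ observations. For large $n$, adding a labelled pure sample from every atom does not improve it. The same rates hold for ensembles of Gaussian location mixtures.

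## 1 Introduction

An **ensemble of softmax mixtures** is a collection of distributions built from the same softmax components, with weights that vary across the collection. Documents that share topics parametrized through word embeddings are one example (Dieng et al., 2020). Markets that share consumer types are another (McFadden and Train, 2000).

Formally, let the features $x_1,\dots,x_p\in\mathbb R^L$ be an observed i.i.d. sample from an unknown distribution $\mu$. Put
$$A_\theta(x_j)=\frac{\exp(x_j^\top\theta)}{\sum_{i=1}^p\exp(x_i^\top\theta)},\qquad \pi^{(d)}=\sum_{k=1}^K\alpha_k^{(d)}A_{\theta_k},\quad d\in[n].\tag{1.1}$$
The atoms $\theta_k$ and the probability vectors $\alpha^{(d)}$ are deterministic and unknown. Given the features, we observe independent draws $Y_1^{(d)},\dots,Y_N^{(d)}$ from each $\pi^{(d)}$.

The target is the set $T^*=\{\theta_1,\dots,\theta_K\}$, and the loss is the Hausdorff distance $d_H$. Write $\Delta=\min_{k\ne l}\|\theta_k-\theta_l\|$. For a $K$-point estimate with loss below $\Delta/2$, the loss equals the largest atom error after relabelling.

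Bing, Bunea, Wegkamp and Wu (2026), henceforth BBWW, estimate $T^*$ by screening for near-pure mixtures, fitting one component to each, and clustering the fits. Their Theorem 6 assumes that every atom has a near-pure mixture. It gives an error of order $N^{-1/2}+p^{-1/2}$, with constants depending on $\Delta$ and $L$. This bound does not decrease with $n$, and it does not tend to zero for a fixed set of categories.

We ask how accurately the ensemble determines its atoms. In place of purity, we require only that the weights vary.

**Definition 1.** The ensemble is **$\kappa$-diverse** if $W:=n^{-1}\sum_{d=1}^n\alpha^{(d)}\alpha^{(d)\top}\succeq\kappa I_K$.

For small $\kappa$, this allows all weight vectors to lie near the center of the simplex. Such a condition is standard for topic models, where it is usually combined with anchor words or anchor documents (Arora et al., 2012; Bing et al., 2020; Klopp et al., 2023). It follows from near-purity when each atom dominates a fixed fraction of the mixtures, though not from a single near-pure mixture per atom.

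### 1.1 Main contributions and related work

**The minimax rate.** Section 2 gives matching upper and lower bounds for the rate in the abstract. For a single Gaussian mixture with $nN$ observations, the optimal Wasserstein rate is $(L/(nN))^{1/4}+(nN)^{-1/(4K-2)}$ (Heinrich and Kahn, 2018; Wu and Yang, 2020; Doss et al., 2023). Our rate has this order for bounded $N$.

As $N$ grows, the effective sample size in both terms becomes $nN^2$, until two other terms take over. In fixed dimension the transition occurs at $N\asymp n^{K-1}$. Beyond it the exponent is $1/(2K)$, which Hundrieser et al. (2025) obtained for a single mixture with known uniform weights.

**Dependence on the separation.** In fixed dimension, once $\Delta$ exceeds a multiple of the minimax rate, the optimal error is
$$\frac{1}{\sqrt{nN}\,\Delta^{K-1}}+\frac1{\sqrt n\,N\,\Delta^{2K-2}}.\tag{1.2}$$
The closest result that we know is due to Nguyen and Ho (2026). For Gaussian ensembles with Dirichlet weights and arbitrary atom geometry, they prove the bound $(nN)^{-1/2}\Delta^{2-2K}$, up to logarithms. Formula (1.2) agrees with theirs for bounded $N$. In general it is smaller by a factor of order $\sqrt N\wedge\Delta^{1-K}$, and it needs no model for the weights.

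Parts of these rates have analogues in multi-snapshot spectral estimation. The exponent $K-1$ appears in Li et al. (2022), and a $K$-th root resolution limit in Liu et al. (2022). A second-order noise term appears in the asymptotic variances of Stoica and Nehorai (1990).

**Estimation without approximation error.** Bing et al. (2024) represent latent moments by integration by parts, with an approximation error of order $p^{-1/2}$. They also prove a near-parametric rate for warm-started EM when the atoms are sufficiently separated. BBWW replace the representers by solutions of linear programs. Section 3 builds on that idea, but imposes integration by parts only near preliminary atom estimates, where it can be made exact to high order.

Like Doss et al. (2023), we first reduce the dimension. We do so in the mean parametrization, which removes the ellipticity assumption that BBWW need for subspace estimation.

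**The role of purity.** If $n\ge N^{2K-3}$, our lower bound survives the addition of a labelled pure sample from each atom. In the other direction, Section 4 uses the atom estimates to estimate the purity level of each mixture.

*Notation.* We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\mathcal B$ for the unit ball of $\mathbb R^L$. For functions of the features, $P_pf=p^{-1}\sum_jf(x_j)$, $\langle f,g\rangle=P_p(fg)$ and $\|f\|_{L^q}=(P_p|f|^q)^{1/q}$. Constants $c,C$ may change from line to line, and $\lesssim$ hides such a constant. Throughout,
$$a=(nN)^{-1/2},\qquad b=(nN^2)^{-1/2},\qquad \eta=\sqrt L\,a+(\sqrt L\,b)^{1/2},$$
$$r_K=\eta+a^{1/K}+b^{1/(2K-1)}.$$
Thus $r_K$ is the rate in the abstract, and $b\le a\le\eta$.

## 2 Minimax rates for the shared atoms

**Assumption 1.** The atoms are distinct and lie in $\mathcal B$. The ensemble is $\kappa$-diverse, $N\ge2$, and $2\le K\le\bar K$ for a known $\bar K$.

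**Assumption 2.** For $X\sim\mu$, we have $\mathbb E e^{u^\top X}\le e^{\sigma_x^2\|u\|^2/2}$ for all $u$. Moreover, one of the following holds.

(a) $X=X_0+\sigma\xi$, where $\sigma>0$ and $\xi\sim\mathcal N(0,I_L)$ is independent of $X_0$.

(b) $\mu$ has a density that is bounded away from zero on some ball.

Case (a) includes the Gaussian mixtures considered by BBWW. In this case all constants depend only on $\bar K,\kappa,\sigma_x,\sigma$ and the failure probability $\delta$. Case (b) includes every feature distribution allowed in their Theorem 6. In this case constants may also depend on $\mu$, and hence on $L$. The estimator depends on these quantities only through its tuning constants.

**Theorem 1.** *Grant Assumptions 1 and 2 and fix $\delta\in(0,1)$. There is a constant $C$ such that, if $p\ge CL^{16\bar K}$, the output $\widehat T$ of Algorithm 1 satisfies the following with probability at least $1-\delta$.*

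*(a) $d_H(\widehat T,T^*)\le Cr_K$.*

*(b) If $\Delta\ge Cr_K$, then $|\widehat T|=K$ and*
$$d_H(\widehat T,T^*)\le C\big(\eta\,1\{L>8\bar K\}+a\Delta^{1-K}+b\Delta^{2-2K}\big).$$

*(c) $d_H(\widehat T,T^*)\le C_\Delta\sqrt{L/(nN)}$, where $C_\Delta$ also depends on $\Delta$.*

Call $t$ a *lower bound* for a class of ensembles if every estimator satisfies $\sup\mathbb P\{d_H(\widehat T,T^*)\ge t\}\ge1/8$, where the supremum is over the class.

**Theorem 2.** *Let $\mu$ satisfy the sub-Gaussian bound in Assumption 2, and let $K\ge2$. There are $\kappa_0,c>0$, depending only on $K$ and $\sigma_x$, such that the following hold for all $\kappa\le\kappa_0$, $n\ge K$, $N\ge2$ and $L,p\ge1$.*

*(a) $c(r_K\wedge1)$ is a lower bound for the $\kappa$-diverse ensembles with $K$ distinct atoms in $\mathcal B$.*

*(b) For the subclass with separation at least $\Delta\in(0,1/(2K)]$, a lower bound is*
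$$c\min\{\Delta,\ \sqrt L\,a+a\Delta^{1-K}+b\Delta^{2-2K}\}.$$

*(c) If $n\ge N^{2K-3}$, part (a) remains true when the estimator also receives $N$ labelled draws from each $A_{\theta_k}$.*

Both theorems are proved in Appendix A.

**Remark 1 (Sharpness).** Parts (a) of the two theorems match in $n$, $N$ and $L$. Theorem 1(c) is optimal for fixed small $\Delta$. For fixed $L$ we may take $\bar K\ge L/8$, and then parts (b) give (1.2). We do not determine the joint dependence on a growing $L$ and a vanishing $\Delta$. We have not optimized the power of $L$ in the condition on $p$.

**Remark 2 (Two observations per mixture).** Take $N=2$, and fix the atoms and a sufficiently large $p$. As $n\to\infty$, Theorem 1(c) gives the rate $n^{-1/2}$, although no individual mixture can be reliably screened for purity.

## 3 Construction of the estimator

### 3.1 Preliminaries

Put $D=2\bar K$, $e_\theta(x)=e^{\theta^\top x}$, $Z(\theta)=P_pe_\theta$ and $\psi=\log Z$. The mean of $A_\theta$ is $m(\theta)=\nabla\psi(\theta)$, and we write $m_k=m(\theta_k)$. For a constant $M\ge1$, define
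$$\Theta=\{\theta\in\mathcal B:\|e_\theta\|_{L^8}\le M\},\qquad \mathcal H=\Big\{\sum_{k=1}^Kq_ke_{\theta_k}:\ q_k\text{ polynomials of degree}\le2D\Big\}.$$
The set $\Theta$ is convex, compact and known. It excludes parameters that align with individual features and so produce spiked distributions. For a multi-index $\gamma$, let $\gamma+1_i$ be $\gamma$ with its $i$-th entry increased by one.

**Definition 2.** The features are **regular** if the following hold.

(R1) All atoms lie in $\Theta$. For every unit vector $v$, $\|v^\top x\|_{L^{8D}}\le M$ and $\min_{s\in\mathbb R}\|v^\top x-s\|_{L^2}\ge1/M$.

(R2) For $t\in\Theta$ and nonempty $I\subseteq[K]$, the $L^2$ distance from $e_t$ to $\operatorname{span}\{e_{\theta_k}:k\in I\}$ is at least $M^{-1}\min_{k\in I}\|t-\theta_k\|^K$.

(R3) For all orthonormal $v_1,\dots,v_\ell$ with $\ell\le9\bar K$, there are functions $w_\gamma$, indexed by $\gamma\in\mathbb N^\ell$ with $|\gamma|\le\bar K$, such that $\|w_\gamma\|_{L^4}\le M$, $\min_k\langle w_0,e_{\theta_k}\rangle\ge1$, and
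$$\mathcal E_{\gamma,i}(h):=\langle w_{\gamma+1_i},h\rangle-\langle w_\gamma,\partial_{v_i}h\rangle\tag{3.1}$$
vanishes for all $h\in\mathcal H$, $|\gamma|<\bar K$ and $i\in[\ell]$.

Condition (R3) is an exact integration-by-parts formula on the finite set of features.

**Proposition 3.** *Under Assumptions 1 and 2, there are constants $M,C$ such that the features are regular with probability at least $1-\delta/2$ whenever $p\ge CL^{16\bar K}$.*

In the rest of this section we condition on regular features and assume $\eta\le c_0$ for a small constant $c_0$. Numbered constants are tuning constants, whose choice follows from the proofs in Appendix B. "With high probability" means with probability at least $1-\delta'$ for any prescribed $\delta'$, on which the constants may depend.

For a matrix $V\in\mathbb R^{L\times\ell}$ with $\ell\le9\bar K$ orthonormal columns, put
$$\epsilon(V)=\max_k\|(I-VV^\top)m_k\|.$$
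Let $\vartheta(y)=\arg\min_{\theta\in\Theta}\{\psi(\theta)-y^\top\theta\}$. Define a list of candidate atoms, and a map from $\mathbb R^\ell$ to that list, by
$$\mathcal T(V)=\{\vartheta(Vy):y\in a\mathbb Z^\ell,\ \|y\|\le C_0\},$$
$$\operatorname{lift}_V(s)\in\arg\min_{t\in\mathcal T(V)}\big\{\|V^\top t-s\|+\|(I-VV^\top)m(t)\|\big\}.$$
Part (c) of the next lemma is a quantitative form of the mixed parametrization of an exponential family (Barndorff-Nielsen, 1978).

**Lemma 4.** *Under (R1), the following hold for $t,\theta\in\Theta$ and unit vectors $v$.*

*(a) $c\le Z(\theta)\le C$, $\ \mathbb E_{A_\theta}(v^\top Y)^2\le C$, and $cI\preceq\nabla^2\psi(\theta)\preceq CI$.*

*(b) $\|e_t-e_\theta\|_{L^4}\lesssim\|t-\theta\|$. Moreover, $e_t=qe_\theta+R$ for a polynomial $q$ of degree less than $D$, with*
$$\|q\|_{L^2}+\|\partial_vq\|_{L^2}\le C,\qquad\|R\|_{L^4}+\|\partial_vR\|_{L^4}\lesssim\|t-\theta\|^D.$$

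*(c) Each atom is within $C(\epsilon(V)+a)$ of $\mathcal T(V)$. For all $s,k,l$,*
$$\|\operatorname{lift}_V(s)-\theta_k\|\lesssim\|s-V^\top\theta_k\|+\epsilon(V)+a,\qquad\|\theta_k-\theta_l\|\lesssim\|V^\top(\theta_k-\theta_l)\|+\epsilon(V).$$

**Sample splitting.** Let $J_0=\lceil\log_2(8\bar K)\rceil+3$, $J=J_0+\lceil\log_2L\rceil$ and $f_i=1/(2i^2)$. We form $J$ disjoint folds. If $N\ge4J^2$, fold $i$ receives $\lfloor f_iN\rfloor$ observations from every mixture. Otherwise each mixture is independently assigned to fold $i$ with probability $f_i$. Unassigned data are discarded.

Fold $i$ is itself an ensemble, with parameters $n_i$, $N_i\ge2$ and $W_i$. Appendix A.1 shows that, with high probability,
$$W_i\succeq(\kappa/3)I,\qquad(n_iN_i)^{-1/2}\lesssim ia,\qquad(n_iN_i^2)^{-1/2}\lesssim i^2b\qquad\text{for all }i\le J.\tag{3.2}$$
We condition on such a split.

Every step below uses a fresh fold, and uses it only through pair averages. Suppressing the fold index, these are
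$$\mathbb U[\varphi]=\frac1{nN(N-1)}\sum_d\sum_{i\ne i'}\varphi(Y_i^{(d)},Y_{i'}^{(d)}),\qquad\widehat R(g)=\mathbb U[g(y)g(y')^\top].$$

### 3.2 Subspace estimation by successive halving

Start from $V=I_L$. While $V$ has $L'>8\bar K$ columns, compute $\widehat R(g)$ for $g(y)=V^\top y$. Replace $V$ by $VU$, where $U$ holds the $\lceil L'/2\rceil$ eigenvectors with the largest absolute eigenvalues. Round $j$ uses fold $J_0+j$.

**Proposition 5.** *The resulting matrix satisfies $\mathbb E\,\epsilon(V)\lesssim\eta$.*

Since each round discards only half of the directions, the proof needs only second moments. This is how we avoid logarithmic factors.

### 3.3 Screening candidate atoms

Diversity gives $n^{-1}\sum_d\pi^{(d)}\pi^{(d)\top}\succeq\kappa A_{\theta_k}A_{\theta_k}^\top$. We screen candidates for this property, in the spirit of Capon (1969). Let
$$\widehat\Gamma(t,t')=\mathbb U\big[e_t(y)e_{t'}(y')\wedge\eta^{-1/2}\big].$$
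Accept $t\in\mathcal T(V)$ if, for all $t_0,\dots,t_{\bar K}\in\mathcal T(V)$ and $u\in\mathbb R^{\bar K+1}$,
$$c_1\Big\langle\sum_iu_ie_{t_i},e_t\Big\rangle^2\le\sum_{i,j}u_iu_j\widehat\Gamma(t_i,t_j)+C_1\sqrt\eta\,\|u\|^2.\tag{3.3}$$

**Proposition 6.** *If $\epsilon(V)\lesssim\eta$, then with high probability the accepted set $T$ satisfies $d_H(T,T^*)\lesssim\eta^{1/(8\bar K)}$.*

### 3.4 Refinement by local integration by parts

This step takes a matrix $V=(v_1,\dots,v_\ell)$, a finite set $T\subset\Theta$ and a radius $\rho$. Put $\tau=a+\rho^D$.

First, find $w=(w_\gamma)_{|\gamma|\le\bar K}$ such that
$$\|w_\gamma\|_{L^4}\le M,\quad\langle w_0,e_t\rangle\ge\tfrac12,\quad|\mathcal E_{\gamma,i}(qe_t)|\le C_2\rho^D\big(\|q\|_{L^2}^2+\|\partial_{v_i}q\|_{L^2}^2\big)^{1/2}.\tag{3.4}$$
Here $t$ ranges over $T$. The last constraint is imposed for all $|\gamma|<\bar K$, $i\in[\ell]$ and polynomials $q$ of degree less than $D$. For each $(\gamma,i,t)$ it is one second-order cone constraint on $w$.

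Second, for $s_1',\dots,s'_{K'}\in\mathbb R^\ell$, let $\Psi'$ be the matrix of monomials $(s_k')^\gamma$, with rows indexed by $|\gamma|\le\bar K$ and columns by $k$. Find the smallest $K'\le\bar K$ for which there are points $s_k'\in a\mathbb Z^\ell$ of norm at most $2$, repeats allowed, and matrices $\Omega',E',F'$ with
$$\begin{gathered}\widehat R(w)=\Psi'\Omega'\Psi'^\top+\Psi'E'^\top+E'\Psi'^\top+F',\\ \Omega'\succeq c_3I,\qquad\|E'\|\le C_3\tau,\qquad\|F'\|\le C_3(b+\tau^2).\end{gathered}\tag{3.5}$$
Return $T'=\{\operatorname{lift}_V(s_k'):k\le K'\}$. The separate tolerances for $E'$ and $F'$ produce the two exponents in the rate.

**Proposition 7.** *Suppose that $(V,T)$ is independent of the fold and $d_H(T,T^*)\le\rho\le c$. With high probability, (3.4) and (3.5) are feasible, $K'\le K$, and*
$$d_H(T',T^*)\lesssim\epsilon(V)+\tau^{1/K}+b^{1/(2K-1)}.\tag{3.6}$$
*If $\Delta$ exceeds a sufficiently large multiple of the right-hand side, then on the same event $|T'|=K$ and*
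$$d_H(T',T^*)\lesssim\epsilon(V)+\tau\Delta^{1-K}+b\Delta^{2-2K}.\tag{3.7}$$

### 3.5 Algorithm

**Algorithm 1.**

1. Compute $V$ by successive halving.
2. Let $T$ be the set accepted by (3.3), and put $\rho=C_4\eta^{1/(8\bar K)}$.
3. Repeat $\lceil\log_2(8\bar K)\rceil$ times: replace $T$ by the refinement of $(V,T,\rho)$, and then replace $\rho$ by $C_5(\rho^2+\eta+a^{1/D})$.
4. Let $V^+$ be an orthonormal basis for the span of the columns of $V$ and the vectors $\mathbb U[y\,e_t(y')]$, $t\in T$.
5. Return the refinement $\widehat T$ of $(V^+,T,\rho)$.

If $\eta>c_0$, or if a step cannot be carried out, return $\{0\}$.

The algorithm solves $(nN)^{O(\bar K^2)}$ eigenvalue problems and convex programs, each of size polynomial in $n,N,p$ for fixed $\bar K$. Its grid searches are designed for the proof, and we make no claim about its practical performance.

## 4 Purity levels and Gaussian ensembles

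Suppose $N\ge4$, and compute $\widehat T=\{\widehat\theta_k\}$ from the first $\lceil N/2\rceil$ observations of every mixture. Let $\bar e^{(d)}_l$ be the average of $e_{\widehat\theta_l}$ over the remaining observations of mixture $d$. Let $\widehat\alpha^{(d)}$ solve the linear system
$$\sum_k\widehat\alpha_k^{(d)}\langle e_{\widehat\theta_l},e_{\widehat\theta_k}\rangle/Z(\widehat\theta_k)=\bar e^{(d)}_l\qquad\text{for all }l.$$

**Corollary 8.** *Under the conditions of Theorem 1, suppose $nN\ge C_\Delta L$. For each $d$, with probability at least $1-2\delta$ and after relabelling,*
$$\|\widehat\alpha^{(d)}-\alpha^{(d)}\|\le C_\Delta\big(N^{-1/2}+\sqrt{L/(nN)}\big).$$

In particular, when $n\ge L$, the purity level $\max_k\alpha_k^{(d)}$ is estimated at the rate $N^{-1/2}$, with no term in $p$.

**Corollary 9.** *Replace $A_\theta$ by $\mathcal N(\theta,I_L)$ in (1.1). Then Theorem 2 remains true, and some randomized estimator satisfies the conclusions of Theorem 1.*

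The proofs are in Appendix C.

## References

Arora, S., Ge, R. and Moitra, A. (2012). Learning topic models: going beyond SVD. *FOCS*.

Barndorff-Nielsen, O. (1978). *Information and Exponential Families in Statistical Theory*. Wiley.

Bing, X., Bunea, F., Niles-Weed, J. and Wegkamp, M. (2024). The EM-algorithm and the method of moments in softmax mixture models. arXiv:2409.09903.

Bing, X., Bunea, F. and Wegkamp, M. (2020). A fast algorithm with minimax optimal guarantees for topic models with an unknown number of topics. *Bernoulli* 26.

Bing, X., Bunea, F., Wegkamp, M. and Wu, W. (2026). Near-purity screening and dominant-atom estimation in softmax mixtures and their ensembles. arXiv:2611.12647.

Capon, J. (1969). High-resolution frequency-wavenumber spectrum analysis. *Proc. IEEE* 57.

Dieng, A., Ruiz, F. and Blei, D. (2020). Topic modeling in embedding spaces. *TACL* 8.

Doss, N., Wu, Y., Yang, P. and Zhou, H. (2023). Optimal estimation of high-dimensional Gaussian location mixtures. *Ann. Statist.* 51.

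Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.* 46.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *JASA* 58.

Hundrieser, S., Manole, T., Litskevich, D. and Munk, A. (2025). Local Poisson deconvolution for discrete signals. arXiv:2508.00824.

Klopp, O., Panov, M., Sigalla, S. and Tsybakov, A. (2023). Assigning topics to documents by successive projections. *Ann. Statist.* 51.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Li, W., Zhu, Z., Gao, W. and Liao, W. (2022). Stability and super-resolution of MUSIC and ESPRIT for multi-snapshot spectral estimation. arXiv:2105.14304.

Liu, P., Yu, S., Sabet, O., Pelkmans, L. and Ammari, H. (2022). Mathematical foundation of sparsity-based multi-snapshot spectral estimation. arXiv:2202.11189.

McFadden, D. and Train, K. (2000). Mixed MNL models for discrete response. *J. Appl. Econometrics* 15.

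Nguyen, V. and Ho, N. (2026). The geometry of latent recovery in Gaussian admixture models. arXiv:2612.03267.

Stoica, P. and Nehorai, A. (1990). Performance study of conditional and unconditional direction-of-arrival estimation. *IEEE Trans. ASSP* 38.

Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48.

---

The standard facts (F1)–(F5) used below are stated in Appendix D.

## Appendix A. Proofs of the results in Section 2

### A.1 Proof of Theorem 1

The loss is at most $2$, and $\eta^2\lesssim\sqrt L\,a$ whenever $\sqrt L\,a\le1$. We may therefore assume $\eta\le c_0$. By Proposition 3, we may condition on regular features.

*Step 1: the split.* If $N\ge4J^2$, then (3.2) is immediate. Otherwise $\sqrt L\,a\le c_0$ gives $n\ge L/(4c_0^2J^2)$. The matrix $n_iW_i/(nf_i)$ has mean $W$ and mean squared deviation at most $1/(nf_i)$. Hence all $J$ deviations are at most $\kappa/2$, except with probability
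$$CJ^3/n\le Cc_0^2J^5/L\le Cc_0^2.$$
The entries of $W$, and those of $W_i$, sum to one, and $\kappa\le1/K$. So $n_i/(nf_i)\in[1/2,3/2]$, and (3.2) follows.

We now intersect a bounded number of high-probability events. Outside the halving rounds, only the first $J_0$ folds are used.

*Step 2: parts (a) and (b).* Propositions 5 and 6 give $\epsilon(V)\lesssim\eta$ and $d_H(T,T^*)\le\rho$ after line 2 of the algorithm. The right-hand side of (3.6) is at most $C(\eta+\rho^2+a^{1/D})$. So $d_H(T,T^*)\le\rho$ persists through line 3.

After $j$ rounds, $\rho\lesssim\eta^{2^j/(8\bar K)}+\eta+a^{1/D}$. Thus in line 5,
$$\rho\lesssim\eta+a^{1/D},\qquad\tau\lesssim a+\eta^D\lesssim\sqrt L\,a,\qquad\epsilon(V^+)\le\epsilon(V).$$
Part (a) follows from (3.6). Part (b) follows from (3.7), since $\eta^D\Delta^{1-K}\le\eta$ when $\Delta\ge\eta$. If $L\le8\bar K$, then $\epsilon(V)=0$ and $\tau\lesssim a$, so the term $\eta$ is absent.

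*Step 3: part (c).* We may assume that $\sqrt L\,a$ is smaller than a constant depending on $\Delta$. Then $r_K$ and $\rho$ are as small as we wish in terms of $\Delta$. In line 4 we therefore have $T=\{t_1,\dots,t_K\}$ with $\|t_k-\theta_k\|\le\rho$.

Consider the Gram matrix $(\langle e_{\theta_k},e_{\theta_l}\rangle)_{k,l}$. The $k$-th diagonal entry of its inverse is the inverse squared distance from $e_{\theta_k}$ to the span of the others. By (R2), the inverse has trace at most $KM^2\Delta^{-2K}$. By Lemma 4(a,b), the matrix $G_T=(\langle e_{\theta_k},e_{t_l}\rangle/Z(\theta_k))_{k,l}$ then satisfies $\|G_T^{-1}\|\le C_\Delta$.

The $L\times K$ matrix with columns $\mathbb U[y\,e_{t_l}(y')]$ has expectation $(m_1,\dots,m_K)W_iG_T$, where $i$ is the fold. By (F1) and (F3), its mean squared error is at most $CLa^2$. Multiplying on the right by $(W_iG_T)^{-1}$ shows that $\epsilon(V^+)\le C_\Delta\sqrt L\,a$ with high probability. Now (3.7) gives part (c). ∎

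### A.2 Proof of Theorem 2

Write $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$.

*Step 1: good directions.* Call a unit vector $v$ *good* if $P_pe^{4|v^\top x|}\le200e^{8\sigma_x^2}$. By Markov's inequality, each fixed $v$ is good with probability at least $0.99$.

For good $v$ and $|s|\le1$, the function $s\mapsto Z(sv)$ is bounded above and below and has bounded derivatives of each fixed order. Hence
$$pA_{sv}(x)\ge ce^{-|v^\top x|},\qquad p\,|\partial_s^rA_{sv}(x)|\le C_r(1+|v^\top x|)^re^{|v^\top x|}.$$
For $u\in\mathbb R^p$, define $\|u\|_v^2=p\sum_ju_j^2e^{|v^\top x_j|}$. For every mixture $\pi$ of the vectors $A_{sv}$ with $|s|\le1$, we get
$$\|\partial_s^rA_{sv}\|_v\le C_r,\qquad\sum_ju_j^2/\pi_j\lesssim\|u\|_v^2.\tag{A.1}$$

*Step 2: two families of mixtures.* Let $G$ be uniform on $K$ equally spaced points $z_1=-1/2,\dots,z_K=1/2$. The map from atoms and weights to the moments of orders $0,\dots,2K-1$ has a nonsingular Jacobian at $G$, namely a scaled confluent Vandermonde matrix.

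So for $0<\omega\le\omega_0(K)$ there is a $K$-atomic probability measure $G'$ with the same moments through order $2K-2$, whose next moment is larger by $\omega$. Its atoms and weights are within $C\omega$ of those of $G$. Since
$$\int s^{K-1}\prod_k(s-z_k)\,dG'(s)=\omega,$$
the Hausdorff distance between the two supports is at least $c\omega$. For small $\omega_0$, both supports lie in $[-1,1]$ and have gaps of at least $1/(2K)$.

The two measures have the same orthogonal polynomials $Q_0=1,Q_1,\dots,Q_{K-1}$. Scale them so that $\sum_{i\ge1}|Q_i|\le1/4$ on $[-1,1]$. For $\zeta\le1$, $\xi_0=1$ and $\xi_1,\dots,\xi_{K-1}\in\{\pm1\}$, put
$$u_i=\int Q_i(s)A_{\zeta sv}\,dG(s),\qquad\pi_\xi=\sum_{i=0}^{K-1}\xi_iu_i.$$
Define $u_i'$ and $\pi'_\xi$ from $G'$ in the same way. These are softmax mixtures. The two atom sets do not depend on $\xi$ and are at Hausdorff distance at least $c\omega\zeta$.

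The weight vector is a well-conditioned linear image of $\xi$. For small $\kappa_0$, both ensembles are thus $\kappa_0$-diverse if the $\xi^{(d)}$ cycle through $K$ linearly independent sign vectors. With independent uniform signs, the same holds with probability at least $0.99$ when $n\ge n_0(K)$.

The measures $Q_iG$ and $Q_iG'$ annihilate polynomials of degree less than $i$. The measure $Q_i(G'-G)$ annihilates those of degree less than $2K-1-i$. By (A.1), the Taylor remainder of order $r$ of $s\mapsto A_{\zeta sv}$ and its derivative are $O(\zeta^r)$ on $[-1,1]$. For good $v$ it follows that
$$\|u_i\|_v+\|u_i'\|_v\lesssim\zeta^i,\qquad\|u_i'-u_i\|_v\lesssim\omega\zeta^{2K-1-i}.\tag{A.2}$$
In particular, for every $\xi$,
$$H^2(\pi_\xi^{\otimes N},\pi_\xi'^{\otimes N})\lesssim N\omega^2\zeta^{2K}.\tag{A.3}$$

*Step 3: random weights.* We claim that, for uniform signs and $N\omega\zeta^{2K-1}\le1$,
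$$H^2(\mathbb E\pi_\xi^{\otimes N},\mathbb E\pi_\xi'^{\otimes N})\lesssim N^2\omega^2\zeta^{4K-2}.\tag{A.4}$$
Let $I=\{i:\zeta^i\ge N^{-1/2}\}$, which contains $0$. By convexity of $H^2$, we may condition on the signs indexed by $I$. From now on $\mathbb E$ averages over the other signs.

We first bound $\mathbb E\pi_\xi^{\otimes N}$ from below by a product measure. Put $\bar\pi=\mathbb E\pi_\xi$ and $g=\pi_\xi/\bar\pi-1$. Since $\sum_{i\ge1}|u_i|\le u_0/4$ entrywise, $|g_j|\le1/3$. By (A.1) and (A.2), $\sum_j\bar\pi_j\mathbb Eg_j^2\lesssim1/N$. The geometric mean $q_j=\exp\mathbb E\log\pi_{\xi,j}$ satisfies
$$\bar\pi_j(1-\mathbb Eg_j^2)\le q_j\le\bar\pi_j.$$
Its total mass is therefore at least $\max\{8/9,\,1-C/N\}$. Let $\tilde q$ be its normalization. Jensen's inequality gives
$$\mathbb E\pi_\xi^{\otimes N}\ge q^{\otimes N}\ge c\,\tilde q^{\otimes N}.$$

Let $\|u\|_*^2=\sum_j|u_j|^2/\tilde q_j$, and use the same symbol for the tensor product norm. The last two displays give $\|u\|_*\lesssim\|u\|_v$ and $\|\bar\pi-\tilde q\|_*\lesssim N^{-1/2}$. With $\Phi(\nu)=\nu^{\otimes N}$, they also show that the left-hand side of (A.4) is at most
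$$C\,\|\mathbb E\Phi(\pi_\xi)-\mathbb E\Phi(\pi_\xi')\|_*^2.$$

For a complex vector $\nu$ whose entries sum to one, $\|\Phi(\nu)\|_*^2=(1+\|\nu-\tilde q\|_*^2)^N$. If $\|\nu-\tilde q\|_*\lesssim N^{-1/2}$, Cauchy's estimates on discs of radius $N^{-1/2}$ therefore give
$$\|\Phi'(\nu)[h]\|_*\lesssim\sqrt N\|h\|_*,\qquad\|\Phi''(\nu)[h,u]\|_*\lesssim N\|h\|_*\|u\|_*$$
for all directions $h,u$ with zero sum.

Now move each $u_i$ to $u_i'$ along a segment, one index at a time. Put $h_i=u_i'-u_i$. For $i\in I$,
$$\|h_i\|_*\lesssim\sqrt N\,\omega\zeta^{2K-1}\le N^{-1/2}.$$
For $i\notin I$, both $u_i$ and $u_i'$ have norm $O(N^{-1/2})$. All intermediate points thus stay within $CN^{-1/2}$ of $\tilde q$.

An index $i\in I$ changes $\mathbb E\Phi$ by at most $C\sqrt N\|h_i\|_*\lesssim N\omega\zeta^{2K-1}$. For $i\notin I$, let $u$ be a point on the segment and $\nu$ the sum of the other terms. Averaged over $\xi_i$, the derivative along the segment is
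$$\tfrac12\big(\Phi'(\nu+u)-\Phi'(\nu-u)\big)[h_i]=\tfrac12\int_{-1}^1\Phi''(\nu+tu)[h_i,u]\,dt.$$
Its norm is at most $CN\omega\zeta^{2K-1-i}\zeta^i$. Summing over $i$ proves (A.4).

*Step 4: part (b).* Fix $v$ and take $\zeta=2K\Delta$. Apply Le Cam's bound (F5) on the event that $v$ is good.

With deterministic signs and $\omega=c\min\{1,a\zeta^{-K}\}$, inequality (A.3) gives the lower bound $c\min\{\Delta,a\Delta^{1-K}\}$. For $n\ge n_0$, random signs and $\omega=c\min\{1,b\zeta^{1-2K}\}$ give $c\min\{\Delta,b\Delta^{2-2K}\}$ by (A.4). The error probability is at least $0.99\cdot0.4-0.01$, where the last term accounts for ensembles that are not diverse. For $n<n_0$, the second bound follows from the first, because $b\Delta^{2-2K}=\sqrt n\,(a\Delta^{1-K})^2$.

The term $\sqrt L\,a$ matters only when $L$ exceeds a large constant $L_0\ge n_0$. In that case choose $e^{cL}$ unit vectors whose pairwise inner products are at most $1/2$ in absolute value. With probability at least $0.98$, at least half of them are good.

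Let $v$ be uniform on this family. Set $\theta_1=\zeta v$ with $\zeta=c\min\{\Delta,\sqrt L\,a\}$. Put the other atoms at $2\Delta,4\Delta,\dots$ on a coordinate axis, and use fixed diverse weights. Different $v$ give atom sets at Hausdorff distance at least $\zeta$. For good $v$, convexity and (A.1) bound the Kullback–Leibler divergence from the model with $\theta_1=0$ by $CnN\zeta^2$. Fano's bound (F5), applied to the good directions, gives error probability at least $0.98/4$. This proves (b).

*Step 5: part (a).* Use (b) with $\Delta=1/(2K)$ and with $\Delta=c(a^{1/K}+b^{1/(2K-1)})$. This yields every term of $r_K$ except $(\sqrt L\,b)^{1/2}$. That term is at most $\sqrt L\,a$ when $n\le L$, and at most $Cb^{1/(2K-1)}$ when $L\le L_0$. So assume $n>L>L_0$.

Use the mixtures $\pi_\xi$ with random signs, $v$ uniform on the family of Step 4, and $\zeta=c(\sqrt L\,b)^{1/2}$. Then $N\zeta^2\le1$, and different $v$ give atom sets at Hausdorff distance at least $\zeta/4$.

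For good $v$, the function $g_\xi=p\pi_\xi-1$ satisfies $\|g_\xi\|_{L^2}\lesssim\zeta$. Since $G$ is centered, $\|\mathbb Eg_\xi\|_{L^2}\lesssim\zeta^2$. With $\xi'$ an independent copy of $\xi$,
$$\chi^2(\mathbb E\pi_\xi^{\otimes N}\,\|\,A_0^{\otimes N})=\mathbb E(1+\langle g_\xi,g_{\xi'}\rangle)^N-1\le N\|\mathbb Eg_\xi\|_{L^2}^2+CN^2\zeta^4\lesssim N^2\zeta^4.$$
The Kullback–Leibler divergence for the whole ensemble is thus at most $CnN^2\zeta^4$, a small multiple of $L$. Fano's bound gives error probability at least $0.98/4-0.01$.

*Step 6: part (c).* In each construction, the labelled samples add at most $CN\zeta^2$ to the squared Hellinger distance or to the divergence. In the two Fano arguments this is a small multiple of $L$. In the two-point arguments used for (a), $\zeta$ is a small multiple of $a^{1/K}+b^{1/(2K-1)}$. This sum is at most $2N^{-1/2}$ when $n\ge N^{2K-3}$, so the added term is a small constant. ∎

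## Appendix B. Proofs of the results in Section 3

### B.1 Proof of Lemma 4

(a) Jensen's inequality gives $e^{-M}\le Z(\theta)\le M$. Hölder's inequality bounds $\langle(v^\top x)^2,e_\theta\rangle$, and hence $\|m(\theta)\|$ and the largest eigenvalue of the Hessian.

For the lower bound, let $y=v^\top(x-m(\theta))$. Then $\|y\|_{L^2}\ge1/M$ and $\|y\|_{L^4}\le C$. Restricting to $\{|\theta^\top x|\le B\}$ and using Chebyshev's inequality,
$$Z(\theta)\,v^\top\nabla^2\psi(\theta)v=\langle y^2,e_\theta\rangle\ge e^{-B}\big(\|y\|_{L^2}^2-\|y\|_{L^4}^2M/B\big).$$
Take $B$ to be a large constant.

(b) Put $z=t-\theta$, $q_r=\sum_{j<r}(z^\top x)^j/j!$ and $R_r=e_t-q_re_\theta$. Then $|R_r|\le|z^\top x|^r(e_t+e_\theta)$. By Hölder's inequality, $\|R_r\|_{L^4}\lesssim\|z\|^r$ for $r\le D$. Also
$$\partial_vR_D=(v^\top\theta)R_D+(v^\top z)R_{D-1}.$$
The bounds on $q=q_D$ follow directly from (R1).

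(c) By strong convexity, $\vartheta$ is Lipschitz and $\vartheta(m_k)=\theta_k$. Rounding $V^\top m_k$ to the grid gives $t_k^*\in\mathcal T(V)$ with $\|t_k^*-\theta_k\|\lesssim\epsilon(V)+a$.

Next, $c\|t-\theta\|^2\le(t-\theta)^\top(m(t)-m(\theta))$. Split this inner product between the span of $V$ and its complement. Since $m$ is Lipschitz on $\Theta$,
$$\|t-\theta\|\lesssim\|V^\top(t-\theta)\|+\|(I-VV^\top)(m(t)-m(\theta))\|.$$
This proves the last claim. It also proves the claim about $\operatorname{lift}_V(s)$, because the objective at $t_k^*$ is at most $\|s-V^\top\theta_k\|+C(\epsilon(V)+a)$. ∎

### B.2 Proof of Proposition 3

Write $P$ for expectation under $\mu$, and let $p\ge C_*L^{8D}$ with $C_*$ chosen last. We apply Markov's inequality a bounded number of times, so that all resulting bounds hold together with probability at least $1-\delta/2$.

*Step 1: (R1).* We have $\mathbb E\|e_{\theta_k}\|_{L^8}^8\le e^{32\sigma_x^2}$ and $P\|x\|^q\le C_qL^{q/2}$. Fact (F1), applied to $x^{\otimes8D}$, bounds $P_p(v^\top x)^{8D}$ uniformly in $v$. Applied to $x$ and $x^{\otimes2}$, it shows that the empirical covariance is within $CL/\sqrt p$ of $\operatorname{Cov}(X)\succeq cI$.

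*Step 2: population representers.* Let $f_\mu$ be the density of $\mu$. In case (a) of Assumption 2, put $\nu=f_\mu$. In case (b), let $\nu$ be a smooth probability density with compact support inside the ball. Adapting Bing et al. (2024), set $S_r=(-1)^r\nabla^r\nu/f_\mu$ for $r\le\bar K$, with $0/0=0$. For every sum $h$ of polynomials times exponentials, integration by parts gives
$$P[S_rh]=\int\nu\,\nabla^rh.\tag{B.1}$$
Also $\int\nu e_\theta\ge c$ on $\mathcal B$.

The contraction of $S_r$ with any unit tensor has eighth moment at most $C$. This is clear in case (b). In case (a), $S_r(X)=\sigma^{-r}\mathbb E[\mathrm{He}_r(\xi)\mid X]$, where $\mathrm{He}_r$ is the Hermite tensor. Unit contractions of $\mathrm{He}_r(\xi)$ have second moment at most $r!$, so Jensen's inequality and Gaussian hypercontractivity apply. In both cases it follows that $P\|S_r\|^8\lesssim L^{4r}$.

*Step 3: an envelope that does not depend on the separation.* Let $x_U$ denote the projection of $x$ on $U=\operatorname{span}(T^*)$. We claim that, for all $h\in\mathcal H$,
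$$|h(x)|\le\mathcal K(x)\|h\|_{L^2(\mu)},\qquad\mathcal K(x)=C(\sqrt L+\|x\|)^{2D}e^{C\|x_U\|}.\tag{B.2}$$
Let $r_0=K(2D+1)+2D$. We first show that, for $g\in\mathcal H$, $x_0\in\mathbb R^L$ and $z\in\mathbb C^L$,
$$|g(x_0+z)|\le C(1+\|z\|)^{2D}e^{C\|z_U\|}\max_{r\le r_0}\|\nabla^rg(x_0)\|.\tag{B.3}$$
In directions orthogonal to $U$, the function $g$ is a polynomial of degree at most $2D$. Hence
$$g(x_0+z)=\sum_{j\le2D}\partial_{z-z_U}^jg(x_0+z_U)/j!.$$
Along the line $s\mapsto x_0+sz_U/\|z_U\|$, each function $\partial^j_{z-z_U}g$ is annihilated by $\prod_k(\partial_s-\lambda_k)^{2D+1}$, where $\lambda_k=\theta_k^\top z_U/\|z_U\|$ has modulus at most one. This is a monic linear differential equation with bounded coefficients. Grönwall's inequality gives (B.3).

In case (a), put $g(x)=\mathbb Eh(x+\sigma\xi)$, which lies in $\mathcal H$. Then $h(x)=\mathbb Eg(x+\mathrm i\sigma\xi)$, as one checks for $h=e_\theta$ and extends by differentiating in $\theta$. Moreover,
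$$\|\nabla^rg(x_0)\|=\sigma^{-r}\|\mathbb E[\mathrm{He}_r(\xi)h(x_0+\sigma\xi)]\|\le\sigma^{-r}\big(r!\,\mathbb Eh(x_0+\sigma\xi)^2\big)^{1/2}.$$
Markov's inequality for $X_0$ provides a point $x_0$ with
$$\mathbb Eh(x_0+\sigma\xi)^2\le4\|h\|^2_{L^2(\mu)},\qquad\|x_0\|^2\le4\sigma_x^2L,\qquad\|(x_0)_U\|^2\le4\sigma_x^2K.$$
Apply (B.3) with $z=x-x_0+\mathrm i\sigma\xi$ and average over $\xi$. This gives (B.2).

In case (b), consider all $h$, over all choices of atoms in $\mathcal B$, with $\max_{r\le r_0}\|\nabla^rh(0)\|=1$. By (B.3) and Montel's theorem, every sequence of them has a subsequence converging locally uniformly to a nonzero entire function. Such a function cannot vanish on a real ball. Hence $\|h\|_{L^2(\mu)}\ge c$ on this family, and (B.3) gives (B.2).

Since $\dim U\le\bar K$, sub-Gaussianity gives $(P\mathcal K^q)^{1/q}\le C_qL^D$ for every $q$.

*Step 4: (R3).* Let $\phi$ be the vector formed by an $L^2(\mu)$-orthonormal basis of $\mathcal H$. By (B.2), $\|\phi\|\le\mathcal K$ pointwise. Put $\Sigma=P_p\phi\phi^\top$. By (F1),
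$$\|\Sigma-I\|\lesssim\frac{L^{2D}}{\sqrt p},\qquad\|(P_p-P)(S_r\otimes\phi)\|\lesssim\frac{L^{r/2+D}}{\sqrt p},\qquad\|(P_p-P)S_r^{\otimes4}\|\lesssim\frac{L^{2r}}{\sqrt p}.$$
Also $\|\mathcal K\|_{L^4}\lesssim L^D$. For large $C_*$ we have $\|\Sigma-I\|\le1/2$.

Given $v_1,\dots,v_\ell$, let $w_\gamma^*$ be the contraction of $S_{|\gamma|}$ with $v_1^{\otimes\gamma_1}\otimes\dots\otimes v_\ell^{\otimes\gamma_\ell}$. Correct it by setting
$$w_\gamma=w_\gamma^*+\phi^\top\Sigma^{-1}(P-P_p)[w_\gamma^*\phi].$$
The bounds above give $\|w_\gamma\|_{L^4}\le C$, uniformly in the $v_i$. By construction and (B.1),
$$\langle w_\gamma,h\rangle=P[w_\gamma^*h]=\int\nu\,\partial_{v_1}^{\gamma_1}\cdots\partial_{v_\ell}^{\gamma_\ell}h\qquad\text{for }h\in\mathcal H.$$
Since $\mathcal H$ is closed under differentiation, a constant multiple of $w$ satisfies (R3).

*Step 5: (R2).* Let $\mathcal S=\operatorname{span}\{e_{\theta_k}:k\in I\}$ and $\varrho=\min_{k\in I}\|t-\theta_k\|$. By (F4), choose a unit vector $v$ with $|v^\top(t-\theta_k)|\ge c\|t-\theta_k\|$ for all $k$. By (B.1), some linear combination $w^*$ of the contractions of $S_r$ with $v^{\otimes r}$, with bounded coefficients, satisfies
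$$P[w^*e_\theta]=\Big(\prod_{k\in I}v^\top(\theta-\theta_k)\Big)\int\nu e_\theta\qquad\text{for all }\theta.$$
Thus $w^*$ is orthogonal to $\mathcal S$ in $L^2(\mu)$, and $\operatorname{dist}_{L^2(\mu)}(e_t,\mathcal S)\ge c_*\varrho^K$. The constant $c_*$ does not depend on $M$. Fix $M\ge2/c_*$ large enough for (R1) and (R3).

Lemma 4(b), whose proof also applies to $\mu$, gives an element of $\mathcal H$ within $C\varrho^D$ of $e_t$ in both norms. Since $\Sigma\succeq I/2$,
$$\operatorname{dist}_{L^2}(e_t,\mathcal S)\ge2^{-1/2}c_*\varrho^K-C\varrho^D.$$
As $D>K$, this proves (R2) when $\varrho$ is below a constant $\varrho_0$.

For $\varrho>\varrho_0$, put $g_t=e_t\wedge B$. This function is within $C/B$ of $e_t$ in both norms. Let $\phi_{\mathcal S}$ be an $L^2(\mu)$-orthonormal basis of $\mathcal S$. The empirical projection $h$ of $g_t$ on $\mathcal S$ has $\|h\|_{L^2(\mu)}\le\sqrt2B$. Therefore
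$$|(P_p-P)(g_t-h)^2|\le|(P_p-P)g_t^2|+3B\|(P_p-P)[g_t\phi_{\mathcal S}]\|+2B^2\|\Sigma-I\|.$$
By (F2) and (B.2), the right-hand side is at most $CB^2L^{2D}/\sqrt p$, uniformly in $t$. Choose $B$, and then $C_*$, so that the total loss in distance is at most $c_*\varrho_0^K/2$. ∎

### B.3 Proof of Proposition 5

The following decomposition is also used in Appendix B.5.

**Lemma 10.** *Let $g$ take values in $\mathbb R^{L'}$, with $\operatorname{Cov}_{\pi^{(d)}}(g)\preceq CI$ for all $d$. Let $B$ have columns $\mathbb E_{A_{\theta_k}}g$. Then*
$$\widehat R(g)=BWB^\top+BE^\top+EB^\top+F,$$
*where $\mathbb E\|E\|^2\lesssim L'a^2$, and $\mathbb E\|Fu\|^2\lesssim L'b^2$ for each fixed unit vector $u$.*

*Proof.* Put $\varepsilon_{di}=g(Y_i^{(d)})-B\alpha^{(d)}$. The identity holds with
$$E=\frac1{nN}\sum_{d,i}\varepsilon_{di}\alpha^{(d)\top},\qquad F=\frac1{nN(N-1)}\sum_d\sum_{i<i'}(\varepsilon_{di}\varepsilon_{di'}^\top+\varepsilon_{di'}\varepsilon_{di}^\top).$$
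In both $E$ and $Fu$, the summands are centered, uncorrelated, and have mean square at most $CL'$. ∎

Consider round $j$, which uses fold $i=J_0+j$, and condition on the earlier rounds. Apply Lemma 10 to this fold, with $B=V^\top(m_1,\dots,m_K)$. Put $\tilde B=BW_i^{1/2}$ and $\tilde E=EW_i^{-1/2}$, so that
$$\widehat R=\tilde B\tilde B^\top+\tilde B\tilde E^\top+\tilde E\tilde B^\top+F.$$
The matrix $\widehat R-F$ has rank at most $2K\le L'/4$. By Weyl's inequality for singular values, every discarded eigenvalue has absolute value at most $\lambda:=2\|F\|/\sqrt{L'}$.

Let $\Pi$ be the projection on the discarded eigenvectors. Let $\sigma_l$ and $u_l$ be the nonzero singular values and left singular vectors of $\tilde B$, which do not depend on the current observations. Let $l$ maximize $\sigma_l\|\Pi u_l\|$, and call the maximum $\chi$. Then $\chi\le\sigma_l$ and $\|\Pi\tilde B\|\le\sqrt K\chi$. Applying $\Pi$ to $\widehat Ru_l$ gives
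$$\sigma_l\chi\le\lambda+\sqrt K\chi\|\tilde E\|+\sigma_l\|\tilde E\|+\|Fu_l\|.$$
Multiply by $\chi/\sigma_l\le1$ and solve the resulting quadratic inequality. This yields
$$\|\Pi B\|\lesssim\chi\lesssim\|E\|+\Big(\lambda+\sum_{l'}\|Fu_{l'}\|\Big)^{1/2}.$$
By Lemma 10, (3.2) and $L'\lesssim2^{-j}L$,
$$\mathbb E\|\Pi B\|\lesssim i\sqrt{L'}a+i(\sqrt{L'}b)^{1/2}\lesssim j\,2^{-j/4}\eta.$$
Finally, $\epsilon(V)$ is at most the sum of $\|\Pi B\|$ over all rounds, and the series converges. ∎

### B.4 Proof of Proposition 6

Without truncation, $\widehat\Gamma(t,t')$ would have expectation
$$\Gamma(t,t')=\sum_{k,l}\Omega_{kl}\langle e_t,e_{\theta_k}\rangle\langle e_{t'},e_{\theta_l}\rangle,\qquad\Omega_{kl}=\frac{(W_i)_{kl}}{Z(\theta_k)Z(\theta_l)},$$
where $cI\preceq\Omega\preceq CI$. For $t,t'\in\Theta$, the variable $e_t(Y)e_{t'}(Y')$ has bounded second moment, so the truncation bias is $O(\sqrt\eta)$. By (F2) and (F3), the expected uniform fluctuation is at most $C\eta^{-1/2}\sqrt L\,a\le C\sqrt\eta$. Hence, with high probability, $|\widehat\Gamma-\Gamma|\lesssim\sqrt\eta$ on $\Theta^2$.

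Let $t_k^*\in\mathcal T(V)$ be within $C\eta$ of $\theta_k$. For $f=\sum_iu_ie_{t_i}$,
$$\sum_{i,j}u_iu_j\Gamma(t_i,t_j)\asymp\sum_k\langle f,e_{\theta_k}\rangle^2,\qquad|\langle f,e_{t_k^*}-e_{\theta_k}\rangle|\lesssim\eta\|u\|.$$
So every $t_k^*$ is accepted, if $c_1$ is small and $C_1$ is large.

Conversely, suppose $t$ is accepted. Apply (3.3) to $t,t_1^*,\dots,t_K^*$. Replacing each $t_k^*$ by $\theta_k$ changes the entries of the quadratic forms by $O(\eta)$. Thus, for every $u\in\mathbb R^K$ and $f=e_t-\sum_ku_ke_{\theta_k}$,
$$\langle f,e_t\rangle^2\lesssim\sum_k\langle f,e_{\theta_k}\rangle^2+\sqrt\eta\,(1+\|u\|^2).$$
Put $\lambda=\eta^{1/4}$, and let $u$ minimize $\|f\|_{L^2}^2+\lambda\|u\|^2$, with minimum $\mathcal J$. The first-order conditions give $\langle f,e_{\theta_k}\rangle=\lambda u_k$ and $\langle f,e_t\rangle=\mathcal J$. Therefore
$$\mathcal J^2\lesssim\lambda^2(1+\|u\|^2)\le\lambda^2+\lambda\mathcal J,$$
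so $\mathcal J\lesssim\lambda$. By (R2), $\min_k\|t-\theta_k\|^{2K}\lesssim\mathcal J\lesssim\eta^{1/4}$. ∎

### B.5 Proof of Proposition 7

*Step 1: feasibility of (3.4).* Take $w$ from (R3). For $t\in T$, choose an atom $\theta_k$ within $\rho$ of $t$. By Lemma 4(b), $\langle w_0,e_t\rangle\ge1-C\rho\ge1/2$, and we may write $e_t=\tilde qe_{\theta_k}+R$. Since $q\tilde qe_{\theta_k}\in\mathcal H$, Hölder's inequality gives
$$|\mathcal E_{\gamma,i}(qe_t)|=|\mathcal E_{\gamma,i}(qR)|\le M\big(\|q\|_{L^2}+\|\partial_{v_i}q\|_{L^2}\big)\big(\|R\|_{L^4}+\|\partial_{v_i}R\|_{L^4}\big).$$
The last factor is $O(\rho^D)$, so (3.4) holds for large $C_2$.

*Step 2: feasibility of (3.5).* Now let $w$ be any solution of (3.4). For each $k$, expand $e_{\theta_k}=qe_t+R$ around a point $t\in T$ within $\rho$ of $\theta_k$. Then (3.4) and Lemma 4(b) give $|\mathcal E_{\gamma,i}(e_{\theta_k})|\lesssim\rho^D$. That is,
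$$\langle w_{\gamma+1_i},e_{\theta_k}\rangle=(v_i^\top\theta_k)\langle w_\gamma,e_{\theta_k}\rangle+O(\rho^D).$$
Also $\lambda_k:=\langle w_0,e_{\theta_k}\rangle/Z(\theta_k)$ lies in $[c,C]$.

Let $s_k$ be $V^\top\theta_k$ rounded to $a\mathbb Z^\ell$. Let $\Psi$ be the monomial matrix of $s_1,\dots,s_K$, and put $\Lambda=\operatorname{diag}(\lambda_k)$. By induction on $|\gamma|$, the matrix $B$ of Lemma 10 for $g=w$ is $\Psi\Lambda+B_1$ with $\|B_1\|\lesssim\tau$.

The covariance of $w(Y)$ is bounded because $\|w_\gamma\|_{L^4}\le M$. So, with high probability, the errors $E_0,F_0$ in Lemma 10 satisfy $\|E_0\|\lesssim a$ and $\|F_0\|\lesssim b$. Expanding gives
$$\widehat R(w)=\Psi\Omega\Psi^\top+\Psi E^\top+E\Psi^\top+F,\tag{B.4}$$
where
$$\Omega=\Lambda W_i\Lambda,\qquad E=(B_1W_i+E_0)\Lambda,\qquad F=F_0+B_1W_iB_1^\top+B_1E_0^\top+E_0B_1^\top.$$
These matrices meet the bounds in (3.5) for suitable $c_3,C_3$. Hence $K'\le K$.

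*Step 3: comparing the two representations.* We use annihilating polynomials, as in Prony's method. Extend $s_1',\dots,s_{K'}'$ to $K$ points by repetition. By (F4), choose a unit vector $u$ such that projection on $u$ preserves all distances among the $s_k$ and $s_k'$ up to a constant factor. Put $z_k=u^\top s_k$ and $z_k'=u^\top s_k'$.

Let $f$ and $g$ be the coefficient vectors of the polynomials
$$s\mapsto\prod_{k=1}^K(u^\top s-z_k')\qquad\text{and}\qquad s\mapsto\prod_{k=1}^K(u^\top s-z_k).$$
Both vectors are bounded, $\Psi'^\top f=0$ and $\Psi^\top g=0$. Put
$$y=\Psi^\top f,\qquad y'=\Psi'^\top g,\qquad h=f-g.$$
Then $\Psi^\top h=y$, $\Psi'^\top h=-y'$ and $\|h\|\lesssim\max_k|z_k-z_k'|$. Computing $f^\top\widehat R(w)h$ from (B.4) and from (3.5) gives
$$y^\top\Omega y+y^\top E^\top h+f^\top Ey+f^\top Fh=-f^\top E'y'+f^\top F'h.$$
The same identity holds with the two representations exchanged. With $\Upsilon=\|y\|\vee\|y'\|$ and $\beta=b+\tau^2$, we conclude that
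$$\Upsilon^2\lesssim\tau\Upsilon+\beta\max_k|z_k-z_k'|.\tag{B.5}$$
This holds for every labelling of the points.

*Step 4: proof of (3.6).* Let $\varrho$ be the Hausdorff distance between $\{z_k\}$ and $\{z_k'\}$, and assume $\varrho>0$. By symmetry, suppose that $z_1$ is at distance $\varrho$ from $\{z_k'\}$. Put $\varrho_1=\max_k|z_1-z_k'|\ge\varrho$. Then
$$\Upsilon\ge\prod_k|z_1-z_k'|\ge\varrho^{K-1}\varrho_1.$$
All $2K$ points lie within $2\varrho_1$ of $z_1$. So (B.5) gives either $\Upsilon\lesssim\tau$ or $\Upsilon^2\lesssim\beta\varrho_1$. In the first case $\varrho^K\lesssim\tau$. In the second, $\varrho^{2K-1}\le\varrho^{2K-2}\varrho_1\lesssim\beta$. Since $2/(2K-1)\ge1/K$,
$$d_H(\{s_k\},\{s_k'\})\lesssim\varrho\lesssim\tau^{1/K}+b^{1/(2K-1)}.$$
Lemma 4(c) now gives (3.6).

*Step 5: proof of (3.7).* Under the condition on $\Delta$, Lemma 4(c) shows that the $s_k$, and hence the $z_k$, are $c\Delta$-separated. By Step 4, $\varrho$ is a small fraction of this separation. So $K'=K$, and after relabelling $\varrho=\max_k|z_k-z_k'|$ and $\Upsilon\gtrsim\varrho\Delta^{K-1}$.

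Inserting this in (B.5) gives $\Upsilon\lesssim\tau+\beta\Delta^{1-K}$. Hence
$$\varrho\lesssim\tau\Delta^{1-K}+(b+\tau^2)\Delta^{2-2K}.$$
The term in $\tau^2$ is absorbed by the first term, since $\tau\Delta^{1-K}\lesssim\Delta\le2$. Lemma 4(c) gives (3.7). Finally, $|T'|=K$ because $|T'|\le K$ and $d_H(T',T^*)<\Delta/2$. ∎

## Appendix C. Proofs of the results in Section 4

*Proof of Corollary 8.* Condition on the features and the first halves of the samples, and work on the event used to prove Theorem 1. By Lemma 4, the matrix of the linear system is within $C_\Delta\sqrt L\,a$ of
$$G_*=\big(\langle e_{\theta_l},e_{\theta_k}\rangle/Z(\theta_k)\big)_{l,k}.$$
Step 3 of Appendix A.1 gives $\|G_*^{-1}\|\le C_\Delta$. The right-hand side of the system has mean within $C_\Delta\sqrt L\,a$ of $G_*\alpha^{(d)}$, and variance $O(1/N)$. Chebyshev's inequality completes the proof. ∎

*Proof of Corollary 9.* Fix $n,N,L$ and take $\mu=\mathcal N(0,I_L)$. Given Gaussian data, place the $nN$ observations at distinct, uniformly random positions in $[p]$. Fill the other positions with independent draws from $\mu$. This produces features and observed categories, from which the original data can be read back.

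With respect to $\mu^{\otimes p}$ times counting measure, the resulting law has density
$$\frac{(p-nN)!}{p!}\prod_{d,i}\sum_k\alpha_k^{(d)}e_{\theta_k}(Y_i^{(d)})\,e^{-\|\theta_k\|^2/2}$$
on tuples of distinct positions. The density of the softmax experiment has the same form, with $p^{-nN}$ as the first factor and $1/Z(\theta_k)$ in place of $e^{-\|\theta_k\|^2/2}$.

As $p\to\infty$, $Z(\theta_k)e^{-\|\theta_k\|^2/2}\to1$ in probability under the simulated law, uniformly over the parameters. The likelihood ratio therefore tends to one in probability, and the total variation distance tends to zero uniformly. The constants in Theorems 1 and 2 do not depend on $p$. Both theorems thus transfer, after applying Theorem 1 with $\delta/2$. Labelled samples are treated as additional mixtures. ∎

## Appendix D. Auxiliary facts

**(F1)** For independent random vectors $\Xi_1,\dots,\Xi_r$ in a Euclidean space,
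$$\mathbb E\Big\|\frac1r\sum_i(\Xi_i-\mathbb E\Xi_i)\Big\|^2\le\frac1r\max_i\mathbb E\|\Xi_i\|^2.$$

**(F2)** Let $(\Xi_i,\beta_i)$, $i\le r$, be independent pairs of a random vector and a random scalar. Let $\varphi$ be $\Lambda$-Lipschitz with $|\varphi(0)|\le\Lambda$. Symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) give
$$\mathbb E\sup_{\|t\|\le2}\Big|\frac1r\sum_i\big(\beta_i\varphi(t^\top\Xi_i)-\mathbb E\beta_i\varphi(t^\top\Xi_i)\big)\Big|\le\frac{C\Lambda}{\sqrt r}\max_i\big(\mathbb E[\beta_i^2(1+\|\Xi_i\|^2)]\big)^{1/2}.$$

**(F3)** The statistic $\mathbb U[\varphi]$ is an average, over permutations within samples, of means of $n\lfloor N/2\rfloor$ independent terms (Hoeffding, 1963). By Jensen's inequality, bounds on expected convex functions of the centered means also hold for $\mathbb U[\varphi]-\mathbb E\,\mathbb U[\varphi]$.

**(F4)** For any vectors $z_1,\dots,z_r$ there is a unit vector $v$ with $|v^\top z_i|\ge c_r\|z_i\|$ for all $i$, where $c_r>0$ depends only on $r$. A uniformly random direction in their span has this property with positive probability.

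**(F5)** We use the following forms of Le Cam's and Fano's bounds (Tsybakov, 2009, Chapter 2). The quantity $H^2$ is subadditive over products. If $H(P,Q)\le0.2$, every test between $P$ and $Q$ has average error at least $0.4$. If $r\ge16$ and $\mathrm{KL}(P_j\|Q)\le\frac14\log r$ for all $j\le r$, every test among $P_1,\dots,P_r$ has average error at least $1/2$.
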